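# Pruning a Tree with Two Cutoffs: A Superpolynomial Parametric Subtree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlson and Eppstein find a maximum-mean subtree by way of a simple rule: working upward from the leaves, prune each branch whose ratio of profit to cost is below a cutoff $\lambda$. As $\lambda$ varies, this rule produces linearly many subtrees, and the largest $\lambda$ at which the root survives can be found in linear time. We show that both facts fail when some of the nodes use a second, fixed cutoff. Even for binary trees with positive profits and costs, the number of subtrees can be $n^{\frac12\log n-\log\log n-O(1)}$. This is tight to within a polynomial factor, and remains so if every node applies its own linear test. Finding the supremum of the cutoffs at which the root survives requires $\Omega(n\log^2 n)$ steps in the algebraic computation tree model. A polynomial time algorithm for it would detect $k$-cliques in $m$-vertex graphs in time $2^{O(k)}m^{O(1)}$.

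## 1 Introduction

Consider a rooted tree with $n$ nodes, where node $i$ has a *profit* $x_i$ and a positive *cost* $y_i$. The *mean* of a set of nodes is its total profit divided by its total cost. Given a cutoff $\lambda$, we may prune the tree from the bottom up. The *branch* of a node consists of that node and the branches of its kept children. The node is *kept* if its branch has mean at least $\lambda$, and is *pruned* otherwise. We call the branch of the root the *outcome*.

This rule underlies the results of Carlson and Eppstein [3]. The largest cutoff at which the root is kept equals the maximum mean of a subtree containing the root, and they compute it in $O(n)$ time. The outcome at $\lambda$ maximizes $\sum(x_i-\lambda y_i)$ over such subtrees. They show that this maximum has at most $2n$ breakpoints as a function of $\lambda$, even for costs of either sign, and they list the breakpoints in $O(n\log n)$ time. Both time bounds are optimal, so we ask how far the setting can be widened. Eppstein [5] has widened it in one direction, from trees to series-parallel partial orders.

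Here we keep the tree and add one more cutoff. The motivating application in [3] is the upgrade of a utility network, where the cutoff is the rate of return that the investor demands. Suppose the decisions are divided between two partners who share the profits and costs, one borrowing at a floating rate $\lambda$ and the other at a fixed rate $\mu$. Each node is then either *floating* or *fixed*, and compares the mean of its branch with $\lambda$ or with $\mu$ accordingly (Listing 1). This is the backward-induction solution of the game in which each partner decides whether to build at its own nodes, anticipating the decisions below them. The two problems of [3] become the following.

- In the *Maximum Cutoff Problem*, the root is floating, and we seek the supremum $\lambda^*$ of the values of $\lambda$ at which it is kept. With no fixed nodes, $\lambda^*$ is the maximum mean.
- In the *Parametric Two-Cutoff Subtree Problem*, we seek the sequence of outcomes as $\lambda$ varies.

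```
def Branch(node, lam, mu):
    X, Y = node.profit, node.cost
    for child in node.children:
        cX, cY = Branch(child, lam, mu)
        if cX / cY >= (lam if child.floating else mu):
            X, Y = X + cX, Y + cY
    return X, Y
```

Listing 1: The profit and cost of a branch, with two cutoffs.

As in [3], arithmetic operations and comparisons on real numbers take unit time. The exception is Section 3.4, where numbers are written in binary. Logarithms are to base two.

## 2 New Results

We prove the following, with positive costs in all of our constructions:

- The Maximum Cutoff Problem requires $\Omega(n\log^2 n)$ steps in the algebraic computation tree model.
- Detecting a $k$-clique in an $m$-vertex graph reduces to the Maximum Cutoff Problem on a tree with $2^km^{O(1)}$ nodes.
- The Parametric Two-Cutoff Subtree Problem can have $n^{\frac12\log n-\log\log n-O(1)}$ distinct outcomes on binary trees. This is our main result.
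- It never has more than $n^{\frac12\log n-\log\log n+O(1)}$ outcomes, even if every node has its own linear test. Both problems can be solved within a time bound of the same form.

## 3 The Maximum Cutoff Problem

All of our lower bounds use a tree that rounds $\lambda$ down to a very fine grid, one digit at a time. We first build this tree and then apply it to the Maximum Cutoff Problem.

Each construction begins with integers $m_1,\dots,m_k\ge2$ and an upper bound $n$ on the size of the whole tree to be built. We set
$$N_i=m_1m_2\cdots m_i,\qquad N=N_k,\qquad \varepsilon=\frac1{16n^3N},\qquad \mu=-\frac1\varepsilon,\qquad \Lambda=\frac1{n\varepsilon},$$
with $N_0=1$. The shapes of our trees do not depend on $\varepsilon$, so this is not circular.

Negative profits and cutoffs are only a convenience. Replacing every $x_i$ by $x_i+\beta y_i$ adds $\beta$ to every mean, so it changes no decision if we also add $\beta$ to both cutoffs.

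### 3.1 Looking Up a Table Entry

With one cutoff, raising $\lambda$ can only shrink the outcome. With two, a costly branch may be pruned lower down as $\lambda$ rises, which saves nodes that would otherwise have been pruned along with it. We use these nodes to record where the pruning took place.

Let $R$ be a tree and let $m\ge 2$. Choose *thresholds* $\theta_0=-2$ and $\theta_1,\dots,\theta_{m-1}\in[0,1]$, and a *table* $g_0,\dots,g_{m-1}\in[0,1]$. The tree $L(R,\theta,g)$ consists of a downward path
$$t,\ b_0,\ a_0,\ b_1,\ a_1,\ \dots,\ b_{m-1},\ a_{m-1},$$
with the root of $R$ as the child of $a_{m-1}$. Each of the $2m+1$ path nodes has cost $\varepsilon$. Their other data are as follows.

| Node | Kind | Profit |
|---|---|---|
| $t$ | fixed | $g_0$ |
| $b_d$ | fixed | $-4-g_d-\theta_d$ |
| $a_d$, for $d<m-1$ | floating | $4+g_{d+1}+\theta_d$ |
| $a_{m-1}$ | floating | $\theta_{m-1}$ |

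These profits telescope in two different ways. For $0\le d<m-1$,
$$x(a_d)+x(b_{d+1})=\theta_d-\theta_{d+1},\qquad x(b_d)+x(a_d)=g_{d+1}-g_d. \tag{1}$$

**Lemma 1.** *Let $0\le\lambda\le\Lambda$. Suppose that the root of $R$ is kept, and that its branch has profit $X\in[0,1]$ and cost $Y\ge1$. Let $d$ be the largest index for which*
$$X+\theta_d<\lambda\bigl(Y+(2(m-d)-1)\varepsilon\bigr). \tag{2}$$
*Then the root of $L(R,\theta,g)$ is kept, and its branch has profit $g_d$ and contains only path nodes. The index $d$ does not depend on the table $g$.*

*Proof.* The index exists because $X+\theta_0<0$. We follow the computation up the path.

Until some path node is pruned, the first identity in (1) shows that the branch of $a_j$ has profit $X+\theta_j$ and cost $Y+(2(m-j)-1)\varepsilon$. If $a_j$ is kept, the branch of $b_j$ has profit $X-4-g_j\ge-5$ and cost at least one. Its mean is at least $-5>\mu$, so $b_j$ is kept too. The first path node to be pruned is therefore $a_d$.

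The branch of $b_d$ is then $b_d$ alone. Its mean is at most $-2/\varepsilon<\mu$, so it is also pruned.

We now check, for $j=d-1,\dots,0$ in turn, that $a_j$ and $b_j$ are kept. By the second identity in (1), the branch of $a_j$ has profit
$$g_d-g_j-x(b_j)=g_d+4+\theta_j\ge2.$$
Its cost is at most $n\varepsilon$, so its mean exceeds $\Lambda$. The branch of $b_j$ has profit $g_d-g_j\ge-1$ and cost at least $2\varepsilon$, so its mean exceeds $\mu$.

Finally, the branch of $t$ has profit $g_0+(g_d-g_0)=g_d\ge0$, so $t$ is kept. ∎

### 3.2 Rounding the Cutoff

Let $Q_0$ be a single fixed node with profit $0$ and cost $1$. For $1\le i\le k$ and any table $g$ of length $m_i$, define
$$D_i(g)=L(Q_{i-1},\theta,g),\qquad\text{where }\theta=\Bigl(-2,\frac1{N_i},\frac2{N_i},\dots,\frac{m_i-1}{N_i}\Bigr).$$
The tree $Q_i$ has a fixed root with profit $0$ and cost $\varepsilon$. Its two subtrees are a copy of $Q_{i-1}$ and a copy of $D_i(g)$ with $g_d=d/N_i$. Thus $Q_i$ contains two copies of $Q_{i-1}$. One supplies the digits already found, and the other is pruned in finding the next digit.

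The sizes satisfy $|Q_i|=2|Q_{i-1}|+2m_i+2$. If every $m_i$ equals $m$, then $|Q_k|=O(2^km)$. If $m_i=2^i$, induction gives
$$|Q_k|=(2k+3)2^k-2,\qquad N=2^{k(k+1)/2}. \tag{3}$$

Call $\lambda\in[0,1]$ *safe* if its distance from every multiple of $1/N$ is at least $1/(4N)$.

**Lemma 2.** *For each $\lambda\in[0,\Lambda]$ there are digits $d_i\in\{0,\dots,m_i-1\}$ with the following properties.*

1. *For every table $g$, the root of $D_i(g)$ is kept. Its branch has profit $g_{d_i}$ and contains only nodes of cost $\varepsilon$.*
2. *The root of $Q_i$ is kept. Its branch has profit $X_i=\sum_{j\le i}d_j/N_j$ and contains exactly one node of cost $1$.*
3. *If $\lambda$ is safe, then $X_i=\lfloor N_i\lambda\rfloor/N_i$.*

*Proof.* Properties 2 and 3 hold for $Q_0$. Suppose they hold for $Q_{i-1}$. Since $0\le X_{i-1}<1$, Lemma 1 applies, and we let $d_i$ be the index that it defines. This gives property 1. The root of $Q_i$ then has two kept children and a branch of profit $X_{i-1}+d_i/N_i\ge0$, which gives property 2.

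Now let $\lambda$ be safe. The cost appearing in (2) is that of one node of cost $1$ and fewer than $n$ nodes of cost $\varepsilon$. The right side of (2) therefore lies in $[\lambda,\lambda+n\varepsilon]$, and $n\varepsilon<1/(4N)$. The left side is a multiple of $1/N$. Hence, for $d\ge1$, inequality (2) is equivalent to $X_{i-1}+d/N_i<\lambda$. By induction, $X_{i-1}<\lambda<X_{i-1}+m_i/N_i$. It follows that $X_{i-1}+d_i/N_i$ is the largest multiple of $1/N_i$ below $\lambda$. ∎

In particular, each of the $N$ possible digit sequences occurs at one of the safe values $\lambda=(j+\frac12)/N$, for $0\le j<N$.

The next lemma lets us read the sign of $\lambda^*$ from the profit of the outcome.

**Lemma 3.** *Let a tree have a floating root with negative profit and cost $6n^2\varepsilon$, and let all other profits be at most $6$. Suppose that, for every $\lambda\in[0,\Lambda]$, all non-root nodes of the outcome have cost $\varepsilon$.*

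1. *If the outcome has profit at least $1/(2n)$ for some $\lambda\in(0,1]$, then $\lambda^*>0$.*
2. *If the outcome has negative profit for every $\lambda\in[0,\Lambda]$, then $\lambda^*\le0$.*

*Proof.* In the first case the outcome has cost at most $7n^2\varepsilon<1/(2n)$, so its mean exceeds one and the root is kept. In the second case the root is pruned throughout $[0,\Lambda]$. It is also pruned for $\lambda>\Lambda$, because every set containing the root has mean at most $6n/(6n^2\varepsilon)=\Lambda$. ∎

### 3.3 A Lower Bound for Real Arithmetic

We use the theorem of Ben-Or [2]: there are constants $c_1,c_2>0$ such that any algebraic computation tree deciding membership in a subset of $\mathbb R^r$ with $C$ connected components has height at least $c_1\log C-c_2r$.

**Theorem 1.** *In the algebraic computation tree model, the Maximum Cutoff Problem requires $\Omega(n\log^2n)$ steps in the worst case on trees with at most $n$ nodes and positive costs.*

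*Proof.* Take $m_i=2^i$, with $k$ as large as possible subject to $|Q_k|\le n/2$. By (3), $\log N=\Theta(\log^2n)$. Let $r=\lfloor n/16\rfloor$. Given $z_1,\dots,z_r\in(0,1)$, form a floating root with profit $-1-1/(2r)$ and cost $6n^2\varepsilon$, and give it the following subtrees:

- the *parity tree* $D_k(g)$, where $g_d=d\bmod2$;
- for each $j$, the eight-node *window tree* $L\bigl(Q_0,(-2,z_j,z_j),(0,1/r,0)\bigr)$.

The whole tree has at most $n$ nodes.

Let $E$ be the set of $\lambda\in[0,\Lambda]$ at which the parity tree contributes profit $1$ rather than $0$. By Lemma 1, the $j$th window tree contributes $1/r$ if $\lambda\in W(z_j)$ and $0$ otherwise, where
$$W(z)=\Bigl(\frac z{1+3\varepsilon},\ \frac z{1+\varepsilon}\Bigr]\subset(0,1).$$
So the outcome has profit at least $1/(2r)$ when $\lambda$ lies in both $E$ and some $W(z_j)$, and has negative profit at all other $\lambda\in[0,\Lambda]$. By Lemma 3, $\lambda^*\le0$ exactly when $(z_1,\dots,z_r)\in A^r$, where
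$$A=\{z\in(0,1):W(z)\cap E=\emptyset\}.$$

Consider $z=(j+\frac12)/N$, for $0\le j<N$. Every $\lambda\in W(z)$ is within $3\varepsilon$ of $z$, so it is safe and has $\lfloor N\lambda\rfloor=j$. Since $m_k$ is even, the last digit $d_k$ has the same parity as $j$. Thus $z\in A$ if and only if $j$ is even. It follows that $A$ has at least $N/2$ components, and $A^r$ has at least $(N/2)^r$.

An algorithm computing $\lambda^*$ decides membership in $A^r$ with $O(n)$ additional steps. By Ben-Or's theorem it takes $\Omega(r\log N)-O(n)=\Omega(n\log^2n)$ steps. ∎

### 3.4 A Reduction from Clique

**Theorem 2.** *Given an $m$-vertex graph and an integer $2\le k\le m$, we can construct in time $2^km^{O(1)}$ an instance of the Maximum Cutoff Problem, with rational data and positive costs, such that $\lambda^*>0$ if and only if the graph has a $k$-clique.*

*Proof.* Number the vertices $0,\dots,m-1$ and take every $m_i=m$. Let $e_v$ be the table with $1$ in position $v$ and $0$ elsewhere. Form a floating root with profit $\frac12-\binom k2$ and cost $6n^2\varepsilon$. For each $1\le i<j\le k$ and each ordered pair $(u,v)$ of adjacent vertices, give the root a floating child with profit $-1$, cost $\varepsilon$, and subtrees $D_i(e_u)$ and $D_j(e_v)$. The tree has $n=O(k^2m^32^k)$ nodes, and its numbers have $O(k\log m)$ bits.

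Let $\lambda\in[0,\Lambda]$, with digits $d_1,\dots,d_k$ as in Lemma 2. If $d_i=u$ and $d_j=v$, the branch of the corresponding child has profit $1$ and cost at most $n\varepsilon$, so the child is kept. Otherwise its branch has profit $0$, or has profit $-1$ and is pruned, and in either case it contributes no profit.

The outcome therefore has profit $\frac12$ if $d_1,\dots,d_k$ are pairwise adjacent, and negative profit otherwise. Every digit sequence occurs at some $\lambda\in(0,1)$, so Lemma 3 completes the proof. ∎

A polynomial time algorithm for the Maximum Cutoff Problem would thus detect $k$-cliques in time $2^{O(k)}m^{O(1)}$. In particular, it would detect cliques of logarithmic size in polynomial time.

## 4 The Parametric Two-Cutoff Subtree Problem

We now determine the worst-case number of outcomes to within a polynomial factor.

### 4.1 Previous Parametric Bounds

For parametric shortest paths, Gusfield [10] proved an $n^{O(\log n)}$ upper bound on the number of breakpoints, and Carstensen [4] proved an $n^{\Omega(\log n)}$ lower bound. Mulmuley and Shah [13] refined her construction, and Gajjar and Radhakrishnan [9] extended it to planar graphs.

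These examples are far from being trees. Fernández-Baca and Slutzki [8] give polynomial bounds for a wide class of parametric optimization problems on graphs of bounded treewidth. Among games, Fearnley, Ibsen-Jensen and Savani [7] give an $O(n^3)$ bound for zero-sum simple priced timed games on trees. Kleinberg, Oren and Raghavan [11] study an agent in an acyclic graph whose successive selves disagree, and find that its behavior depends non-monotonically on a reward.

Our rounding tree borrows from [4, 13] the plan of subdividing every parameter interval at each level of a recursion, using a constant number of copies of the previous level. Extracting the digits of a real number one by one is also a familiar device in lower bounds for neural networks [1]. The additional ingredient is Lemma 1, which performs the subdivision by pruning alone. Our upper bound, like Gusfield's, halves the problem recursively.

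### 4.2 Trees with Many Outcomes

**Theorem 3.** *For every $k\ge1$ there is a two-cutoff instance with $(2k+3)2^k-2$ nodes and at least $2^{k(k+1)/2}$ distinct outcomes. Each node has at most two children, and the profits, the costs and $\mu$ are positive integers of $O(k^2)$ bits. Hence trees with at most $n$ nodes can have $n^{\frac12\log n-\log\log n-O(1)}$ outcomes.*

*Proof.* Take $Q_k$ with $m_i=2^i$, and use $|Q_k|$ as the size bound in the definition of $\varepsilon$. By Lemma 2, the outcome at $\lambda=(j+\frac12)/N$ has profit $j/N$. These $N$ outcomes are distinct, and (3) gives the stated counts.

All profits and costs are multiples of $\varepsilon$. Dividing them by $\varepsilon$ makes them integers and changes no mean. The profits are then at least $-6/\varepsilon$, so the shift of Section 3 with $\beta=7/\varepsilon$ makes them, and $\mu$, positive.

Finally, the largest $k$ with $|Q_k|\le n$ is $\log n-\log\log n-O(1)$. For this $k$,
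$$\frac{k(k+1)}2\ge\frac12\log^2n-\log n\log\log n-O(\log n).\qquad∎$$

If we allow longer numbers, a larger $\beta$ makes the ratio of the two cutoffs arbitrarily close to one over the whole range of $\lambda$ that we use.

### 4.3 Optimality of Our Lower Bound

We prove the upper bound in a more general setting. Let the parameter range over any totally ordered set. For each node and each possible branch at that node, allow any rule for keeping or pruning that switches at most once as the parameter increases. Call the result a *pruning system*. For example, every node may assign its own linear functions of $\lambda$ to itself and its descendants, and be kept when their sum over its branch is nonnegative.

Define $U(1)=1$ and $U(n)=U(n-1)+U(\lfloor n/2\rfloor)$ for $n\ge2$. The sequence begins $1,2,3,5,7,10,13,18$, and $U(n)$ is half the number of partitions of $2n$ into powers of two.

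**Lemma 4.** *A pruning system on a tree $T$ with $n$ nodes has at most $U(n)$ distinct outcomes.*

*Proof.* We use induction on $n$; the case $n=1$ is clear. Let $T_u$ consist of $u$ and its descendants. Call $u$ *large* if $|T_u|>n/2$ and *small* otherwise. For each non-root node $u$, let $s_u=\min(|T_u|,\,n-|T_u|)$.

First consider the outcomes that contain every large node. By induction, at most $U(s_u)$ different branches occur at a small node $u$, and the rule for each switches at most once. These switches divide the parameter set into at most $1+\sum_{u\text{ small}}U(s_u)$ intervals. Descendants of small nodes are small, so working upward we see that the branch and decision of every small node are constant on each interval. Each interval therefore gives at most one outcome containing every large node.

Next consider an outcome that omits a large node, and let $u$ be the highest one omitted. The parent of $u$ is in the outcome, so $u$ is pruned. Deleting $T_u$ changes no other node's branch or decision at this parameter value. The outcome is thus also an outcome of $T\setminus T_u$, a tree with $s_u$ nodes, and by induction there are at most $U(s_u)$ of these.

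In total, $T$ has at most $1+\sum_uU(s_u)$ outcomes, where the sum is over all non-root nodes.

We claim that, for $1\le s\le n/2$, at most $n-2s+1$ nodes have $s_u\ge s$. Call an edge *balanced* if its removal leaves two sides with at least $s$ nodes each; these are the edges that we must count. Suppose there is a balanced edge. Within each of its two sides, choose an inclusion-minimal side of a balanced edge. The two chosen sets are disjoint, and each spans at least $s-1$ edges. By minimality, none of those edges is balanced. So at most $(n-1)-2(s-1)$ edges are balanced, as claimed.

Exactly $n-2s+1$ of the numbers $\lfloor j/2\rfloor$, for $2\le j\le n$, are at least $s$. Hence the sorted list of the $s_u$ is termwise at most the sorted list of these numbers. Since $U$ is increasing,
$$1+\sum_uU(s_u)\le1+\sum_{j=2}^nU(\lfloor j/2\rfloor)=U(n).\qquad∎$$

The growth of the binary partition function was found by Mahler [12]. We include a short proof of the estimate that we need.

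**Theorem 4.** *A pruning system with $n$ nodes has at most $n^{\frac12\log n-\log\log n+O(1)}$ distinct outcomes.*

*Proof.* Let
$$\Phi(x)=\sum_{j\ge0}\frac{x^j}{j!\,2^{j(j-1)/2}}.$$
For $x\ge0$ this function is increasing and convex, and $\Phi'(x)=\Phi(x/2)$. We have $U(n)\le\Phi(n-1)$ by induction, because $U(1)=\Phi(0)$ and
$$U(\lfloor n/2\rfloor)\le\Phi(n/2-1)=\Phi'(n-2)\le\Phi(n-1)-\Phi(n-2).$$
Put $\ell=\log n$ and $a=\log(n/\ell)$. Since $1/j!\le e^\ell/\ell^j$,
$$\Phi(n)\le e^\ell\sum_{j\ge0}2^{aj-j(j-1)/2}=e^\ell\,2^{(a+1/2)^2/2}\sum_{j\ge0}2^{-(j-a-1/2)^2/2}.$$
The last sum is bounded by a constant. Therefore $\log U(n)\le\frac12\ell^2-\ell\log\ell+O(\ell)$, and the theorem follows from Lemma 4. ∎

**Corollary 1.** *The Parametric Two-Cutoff Subtree Problem and the Maximum Cutoff Problem can be solved in time $n^{\frac12\log n-\log\log n+O(1)}$. For the parametric problem, with the outcomes listed one by one, this is optimal to within a polynomial factor.*

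*Proof.* By Lemma 4, the branches that occur at all nodes account for at most $nU(n)$ switches. For each node in postorder, we list the intervals of $\lambda$ on which its branch and decision are constant. To do so, we overlay the lists of its children, and split each resulting interval at the switch for its branch, if there is one inside. Every list has at most $nU(n)+1$ entries, so the total time is $U(n)n^{O(1)}$. The list at the root gives the sequence of outcomes and $\lambda^*$. Theorem 3 gives the matching lower bound on the length of the output. ∎

**Corollary 2.** *If $\lambda$ and $\mu$ vary independently, the worst-case number of outcomes is still $n^{\Theta(\log n)}$.*

*Proof.* The lower bound is Theorem 3. For the upper bound, suppose there are more than $U(n)^2$ outcomes. Choose a point $(\lambda,\mu)$ for each, and sort the points by $\lambda$. By the Erdős–Szekeres theorem [6], some subsequence of $U(n)+1$ points is monotone in $\mu$. Along this subsequence every rule switches at most once, which contradicts Lemma 4. ∎

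We do not know whether Corollary 1 is close to optimal for the Maximum Cutoff Problem, where our only unconditional bound is Theorem 1. Our constructions also depend on costs of very different sizes. It remains open whether two cutoffs can produce superpolynomially many outcomes when every node has unit cost.

## References

1. P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.
2. M. Ben-Or. Lower bounds for algebraic computation trees. *Proc. STOC*, 1983.
3. J. Carlson and D. Eppstein. The weighted maximum-mean subtree and other bicriterion subtree problems. *Proc. SWAT*, 2006. arXiv:cs/0503023.
4. P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*. PhD thesis, University of Michigan, 1983.
5. D. Eppstein. The parametric closure problem. *ACM Trans. Algorithms* 14, 2018. arXiv:1504.04073.
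6. P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.* 2, 1935.
7. J. Fearnley, R. Ibsen-Jensen, and R. Savani. One-clock priced timed games are PSPACE-hard. *Proc. LICS*, 2020. arXiv:2001.04458.
8. D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *J. Algorithms* 16, 1994.
9. K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *Proc. FOCS*, 2019. arXiv:1811.05115.
10. D. Gusfield. Sensitivity analysis for combinatorial optimization. Memo. UCB/ERL M80/22, University of California, Berkeley, 1980.
11. J. Kleinberg, S. Oren, and M. Raghavan. Planning problems for sophisticated agents with present bias. *Proc. EC*, 2016.
12. K. Mahler. On a special functional equation. *J. London Math. Soc.* 15, 1940.
13. K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *J. Comput. Syst. Sci.* 63, 2001.
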